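# How Many Features Does It Take to Plan in a Logistic MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic Markov decision process (MDP) takes the features of a logistic response model as its state, so the state space grows exponentially with the size of the regression. We ask how many of these features a planner needs. We consider $n$ features with at most $d$ values each. Every feature has its own stochastic dynamics, driven by one of $m$ events that depend on the action and the response.

For fixed $d$ and $m$, the answer depends on the Euclidean norm of the weights $\mathbf u$ and the horizon $H=1/(1-\gamma)$. If $\|\mathbf u\|_2=O(\varepsilon/H)$, an $O(\varepsilon)$-optimal policy need only track the distributions of $\mathrm{polylog}(H(1+\|\mathbf u\|_1)/\varepsilon)$ features, and it can be computed in quasi-polynomial time. No mixing, symmetry or basis functions are assumed. The proof uses the Fourier growth of branching programs to thin the regression while preserving its mean logit along every event sequence within the horizon.

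We then show that both the threshold and the form of the running time are optimal. For every $\delta>0$, planning is PSPACE-hard with $\|\mathbf u\|_2\le H^{-1+\delta}$. Below the threshold, quasi-polynomial time is necessary under the exponential time hypothesis. If the features are hidden from the planner, the threshold moves to $H^{-1/2}$. Between the two thresholds, hiding the state turns a PSPACE-hard problem into a quasi-polynomial one.

## 1 Introduction

Mladenov, Boutilier, Schuurmans, Meshi, Elidan and Lu [18] introduced *logistic MDPs* to turn a click predictor into a model for long-term optimization. The predictor's features become state variables. At each step they jointly determine the probability of a binary response, and given that response they evolve independently. The construction is attractive because the features already exist. Its cost is that every feature added to improve prediction multiplies the size of the planning problem.

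The model has an unusual bottleneck, however. The features influence the response only through one weighted sum, and they react to a common stream of events such as impressions and clicks. A large regression may therefore remember much less than its size suggests. In this work, we ask whether most of its features can be discarded for the purpose of planning.

Two obstacles arise. First, the features are heterogeneous. Small differences in transition probabilities accumulate over a long horizon, and the matrices for different events need not commute. Merging similar features or subsampling them leaves a number polynomial in the horizon, and dynamic programming is exponential in that number. Second, the features are random, and a planner who watches them can wait for favorable fluctuations and accumulate them.

We show that the first obstacle can be removed for all weights, and that the second has a sharp threshold. For fixed domain size and a fixed number of events, the results are as follows, where $\delta>0$ is any constant.

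| Features are | Loss $O(\varepsilon)$ in quasi-polynomial time | PSPACE-hard at constant loss |
|---|---|---|
| observed | $\lVert\mathbf u\rVert_2\le \varepsilon H^{-1}$ | $\lVert\mathbf u\rVert_2\le H^{-1+\delta}$ |
| hidden | $\lVert\mathbf u\rVert_2\le \varepsilon H^{-1/2}$ | $\lVert\mathbf u\rVert_2\le H^{-1/2+\delta}$ |

A small Euclidean norm makes the features individually weak. Their combined effect can still be as large as $\sqrt n\,\|\mathbf u\|_2$, enough to saturate the sigmoid.

Our contributions are these:

- In Sections 4.2 and 4.3.1, we show that polylogarithmically many reweighted features reproduce the mean logit, to inverse-polynomial accuracy, on all event sequences within the horizon (Theorem 3).
- In Sections 4.3.2 and 4.3.3, we derive a quasi-polynomial planner whose loss is bounded relative to the optimal policy (Theorem 5).
- In Section 5.2, we show that the exponents of both thresholds are optimal. Under the exponential time hypothesis, the thresholds are optimal up to polylogarithmic factors (Theorem 7).
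- In Section 5.3, we show under the same hypothesis that the complexity below the threshold is $\exp((\log I)^{\Theta(m)})$ for instances of size $I$ with six-valued features and $m$ events (Theorem 8).
- In Section 6, we treat heavy features, crosses and real-valued decayed counts. The last case needs no bound on $\|\mathbf u\|_2$.

## 2 Background and Related Work

### 2.1 Planning in Factored and Logistic MDPs

Polynomial-horizon planning in general factored MDPs is PSPACE-complete [16]. The algorithms of [18] solve an approximate linear program over a chosen basis. Their analysis bounds the error from approximating the sigmoid and the constraints, but not the error due to the basis, and constraint generation calls a Boolean optimizer. Sparse sampling [15] competes with the optimal policy, in time exponential in the horizon.

Tennenholtz et al. [21] study a related logistic model in which history is discounted at a single rate, so a small sufficient statistic exists by construction. Quasi-polynomial planners are known for observable and decodable POMDPs [12, 8], where the state space is listed explicitly.

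### 2.2 Populations and Model Reduction

Our features resemble a population of Markov chains under a common control. Mean-field methods replace such a population by a distribution over types and states [10, 17]. Discretizing that distribution costs time exponential in the number of types, and here every feature may have its own type. To our knowledge, no algorithm with a near-optimality guarantee for our class was known to avoid time exponential in a power of $n$ or $H$.

Qualitative control of identical chains by broadcast actions is studied in [2, 6, 11]. The idea that a controller can isolate individuals by repeating a random move comes from that literature, and we use it in Section 5.2.

For time-invariant linear systems with real decay rates, polylogarithmic compression is well understood through exponential sums and spectral filtering [3, 13, 20]. Theorem 3 extends this phenomenon to switched, noncommuting stochastic dynamics. Its moment-matching step is in the spirit of Daskalakis and Papadimitriou [7].

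### 2.3 Branching Programs

A *read-once branching program* of width $d$ and length $t$ starts at a fixed element of $[d]$ and reads $z_1,\dots,z_t\in\{-1,1\}$ in order. At position $s$ it applies a map $[d]\to[d]$ that depends on $s$ and $z_s$. It outputs $1$ if it ends at a designated element and $0$ otherwise. Write its output as $g(z)=\sum_{U\subseteq[t]}\widehat g(U)\prod_{s\in U}z_s$.

**Theorem 1** (Chattopadhyay, Hatami, Reingold and Tal [5]; see also [9, Theorem 3.2]). *There is an absolute constant $C\ge1$ such that, for $T\ge2$, every such program of width $d$ and length at most $T$ satisfies*
$$\sum_{|U|=j}|\widehat g(U)|\le (C\log T)^{dj}\qquad\text{for all }j\ge1.$$

Bounds of this kind are known to limit a program's sensitivity to the bias of its input [1], a question called the coin problem [4]. We use the same connection at every order of a Taylor expansion. Throughout, $\log$ has base two.

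## 3 Event-Driven Logistic MDPs

The state consists of a *core* variable $X_0$ and *features* $X_1,\dots,X_n\in[d]$. The core domain and the action set are listed explicitly and may be large. There are $m$ *events*, and $d,m\ge2$. From a given initial state, each step $t=0,1,\dots$ proceeds as follows.

1. The planner chooses an action $a$.
2. A response $\varphi\in\{0,1\}$ is drawn with
$$\Pr(\varphi=1\mid \mathbf x,a)=\sigma\Big(v(x_0,a)+\sum_{i=1}^n u_i(x_i)\Big),\qquad \sigma(z)=\frac1{1+\exp(-z)}.\tag{1}$$
3. The triple $(x_0,a,\varphi)$ determines a reward $r_t\in[0,1]$, an event $e\in[m]$, and the distribution of the next core value.
4. All variables move independently. Feature $i$ moves according to row $x_i$ of a stochastic matrix $P_{i,e}$.

This is a logistic MDP in which no feature is a parent of another. Static attributes and bucketized event counters, the two kinds of features in the experiments of [18], have this form.

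Let $H=1/(1-\gamma)$ and $\|\mathbf u\|_p=(\sum_i\|u_i\|_\infty^p)^{1/p}$. The core weights $v$ do not enter these norms. All data are rational. The *size* $I$ of an instance is its bit length plus $H+\|\mathbf u\|_1$.

Policies may be randomized and history-dependent. We use the normalized value
$$V(\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tr_t\in[0,1],$$
with optimum $V^*$. A policy is *blind* if it knows the model and the initial state, but thereafter observes only core values, actions and responses. The optimum over blind policies is $V^{\mathrm b}\le V^*$.

## 4 Planning with Few Features

In this section, constants in $O(\cdot)$ may depend on $d$ and $m$. We first describe the algorithm and then analyze its error.

### 4.1 The Mean-Logit Model

For an event sequence $w=w_1\cdots w_t$, let $P_{i,w}=P_{i,w_1}\cdots P_{i,w_t}$. If feature $i$ starts at $x_i^0$, define
$$F_i(w)=\sum_{y\in[d]}P_{i,w}(x_i^0,y)\,u_i(y),\qquad F(w)=\sum_iF_i(w).$$

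The *mean-logit model* replaces $\sum_iu_i(x_i)$ in Eq. 1 by $F(w)$, where $w$ is the sequence of past events. Everything else is unchanged. Its values are denoted $\overline V(\pi)$ and $\overline V^*$. In this model the realized features affect nothing, and a blind policy could simulate them. Thus $\overline V^*$ is also the optimum over blind policies.

This substitution does not by itself make planning tractable. There are $m^t$ sequences of length $t$, and the natural sufficient statistic is a list of $n$ distributions.

### 4.2 Selecting Features by Moment Matching

Given $\varepsilon\in(0,1)$, put $B=1+\|\mathbf u\|_1$, $\ell=\log(2HB/\varepsilon)$, and
$$T=\lceil H\ln(8/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{8T},\qquad k=\Big\lceil\log\frac{4dB}{\eta}\Big\rceil,\qquad \rho=\frac1{2\lceil C\log T\rceil^{d}}.$$
Let $\tau$ be the largest power of $1/2$ not exceeding $\eta/(8dTB)$. Then $k$ and $\log(1/\tau)$ are $O(\ell)$, and $1/\rho=O(\ell^d)$.

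To *round* a probability vector, decrease its first $d-1$ entries to multiples of $\tau$ and give the remainder to the last entry. This moves it by at most $2d\tau$ in $\ell_1$ distance.

The algorithm, which we call *MATCH-DP*, has three steps.

**Grouping.** Round each row of $P_{i,e}$ to obtain $Q_{i,e}$. Two features belong to the same group if they have the same initial value and, in each of the $md^2$ matrix positions, their entries are both zero or lie in the same interval $\big((1+\rho)^{-j-1},(1+\rho)^{-j}\big]$. In each group $G$, choose one member's matrices $Q=(Q_e)_e$ as a reference. For $i\in G$, let $E_i=(Q_{i,e}-Q_e)_e\in\mathbb R^{md^2}$. Entrywise, $|E_i|\le\rho Q$.

**Matching.** In each group, compute a basic feasible solution $\lambda\ge0$ of
$$\sum_{i\in G}\lambda_i\,u_i(y)E_i^\alpha=\sum_{i\in G}u_i(y)E_i^\alpha\qquad(y\in[d],\ |\alpha|\le k),\tag{2}$$
$$\sum_{i\in G}\lambda_i\|u_i\|_\infty=\sum_{i\in G}\|u_i\|_\infty.\tag{3}$$
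Here $E_i^\alpha$ is the monomial with multi-index $\alpha$. The system is feasible because $\lambda=\mathbf 1$ solves it. We *retain* the features with $\lambda_i>0$.

**Dynamic programming.** For each retained feature, keep a distribution $\mu_i$, initially concentrated on $x_i^0$. On event $e$, replace $\mu_i$ by the rounding of $\mu_iP_{i,e}$. Consider the MDP with state $(x_0,(\mu_i)_i)$ and response probability
$$\sigma\Big(v(x_0,a)+\sum_i\lambda_i\langle\mu_i,u_i\rangle\Big),$$
computed to accuracy $\eta/2$. Maximize its normalized discounted reward over the first $T$ steps by backward induction. Return the optimum $\widehat V$ and the optimal policy $\widehat\pi$, which plays a fixed action from step $T$ on.

The policy $\widehat\pi$ is blind, since each $\mu_i$ is computed from the events alone.

### 4.3 Approximation Error

#### 4.3.1 Analysis of Feature Selection

A product of $T$ matrices can in general be expanded safely only within a relative radius of order $1/T$. For stochastic matrices of fixed size, an inverse-polylogarithmic radius suffices. This is why there are few groups.

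**Lemma 2.** *Let $Q$ and $Q+E$ be $m$-tuples of $d\times d$ stochastic matrices with $|E|\le\rho Q$ entrywise, and let $|w|\le T$. View $(Q+E)_w(x,y)$ as a polynomial in the entries of $E$. Deleting all terms of total degree greater than $k$ changes its value by at most $2^{-k}$.*

*Proof.* Put $A_e=E_e/\rho$. Its rows sum to zero and $|A_e|\le Q_e$, so both $Q_e+A_e$ and $Q_e-A_e$ are stochastic. With $t=|w|$, define the multilinear polynomial
$$g(z)=\big[(Q_{w_1}+z_1A_{w_1})\cdots(Q_{w_t}+z_tA_{w_t})\big](x,y).$$

For each position $s$, each sign and each element of $[d]$, independently sample a successor from the corresponding row of $Q_{w_s}\pm A_{w_s}$. This gives a random branching program of width $d$, starting at $x$ and accepting at $y$. Its expected output on each $z\in\{-1,1\}^t$ is $g(z)$. By Theorem 1 and the triangle inequality,
$$\sum_{|U|=j}|\widehat g(U)|\le(2\rho)^{-j}.$$

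Now $(Q+E)_w(x,y)=g(\rho,\dots,\rho)$, and its part of degree $j$ in $E$ is $\rho^j\sum_{|U|=j}\widehat g(U)$. This has absolute value at most $2^{-j}$. Summing over $j>k$ proves the claim. □

**Theorem 3.** *Let $D=md^2(d+2)$. For arbitrary weights, MATCH-DP retains $O(\ell^D)$ features, $\sum_i\lambda_i\|u_i\|_\infty=\|\mathbf u\|_1$, and*
$$\Big|F(w)-\sum_i\lambda_iF_i(w)\Big|\le\eta\qquad\text{for every $w$ with }|w|\le T.$$

*Proof.* Nonzero rounded entries lie in $[\tau,1]$, which meets $O(\rho^{-1}\log(1/\tau))=O(\ell^{d+1})$ of the intervals. Hence there are $O(\ell^{(d+1)md^2})$ groups. A basic feasible solution has no more positive entries than there are equations, so each group retains at most $d(k+1)^{md^2}+1=O(\ell^{md^2})$ features. This gives the count. Eq. 3 gives the norm identity.

Fix $w$. For $i\in G$, obtain $\widetilde F_i(w)$ from $F_i(w)$ by replacing $P_i$ with $Q+E_i$ and deleting the terms of degree greater than $k$. Stochastic matrices do not expand $\ell_1$ distance, so the replacement costs at most $2d\tau T\|u_i\|_\infty$. With Lemma 2,
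$$|F_i(w)-\widetilde F_i(w)|\le(2d\tau T+d2^{-k})\|u_i\|_\infty\le\frac{\eta}{2B}\|u_i\|_\infty.$$

The quantity $\widetilde F_i(w)$ is a linear combination of the numbers $u_i(y)E_i^\alpha$, with coefficients depending only on $w$ and $G$. Therefore Eq. 2 implies $\sum_{i\in G}(1-\lambda_i)\widetilde F_i(w)=0$. Summing over groups,
$$\Big|\sum_i(1-\lambda_i)F_i(w)\Big|\le\frac\eta{2B}\sum_i(1+\lambda_i)\|u_i\|_\infty\le\eta.\qquad\square$$

#### 4.3.2 Analysis of the Mean-Logit Model

Along a fixed event sequence, the logit deviates from its mean by $O(\|\mathbf u\|_2)$. Choosing $s$ events adaptively can amplify this bound by $O(\sqrt s)$. That factor accounts for the two thresholds.

**Proposition 4.** *Every policy satisfies*
$$|V(\pi)-\overline V(\pi)|\le\tfrac12H\|\mathbf u\|_2\sqrt{\ln m}.$$
*Every blind policy satisfies*
$$|V(\pi)-\overline V(\pi)|\le\tfrac14\sqrt H\|\mathbf u\|_2.$$

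*Proof.* In either model, generate feature transitions from independent uniform seeds, one for each feature and time step. The seeds determine the value $X_i(w)$ that feature $i$ would take after any sequence $w$. Put $\Delta(w)=\sum_iu_i(X_i(w))-F(w)$. Let $W_s$ be the actual sequence of the first $s$ events, so that $\Delta(W_0)=0$.

The two models differ only in their response kernels. The KL divergence between Bernoulli distributions with logits $y$ and $z$ is at most $(y-z)^2/8$, since the log-partition function has second derivative at most $1/4$. By the chain rule, the divergence between the trajectory laws through the response at step $t$ is at most
$$\frac18\sum_{s=1}^t\mathbb E\,\Delta(W_s)^2.\tag{4}$$
This holds in either direction, with the expectation taken under the first law.

For fixed $w$, Hoeffding's inequality gives $\Pr(\Delta(w)^2\ge z)\le2\exp(-z/(2\|\mathbf u\|_2^2))$. Take a union bound over the $m^s$ sequences and integrate. For any policy and $s\ge1$,
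$$\mathbb E\,\Delta(W_s)^2\le\mathbb E\max_{|w|=s}\Delta(w)^2\le2\|\mathbf u\|_2^2\big(1+\ln(2m^s)\big)\le8s\|\mathbf u\|_2^2\ln m.$$
By Eq. 4 and Pinsker's inequality, the expected rewards at step $t$ differ by at most $\frac12(t+1)\|\mathbf u\|_2\sqrt{\ln m}$. The first claim follows from $(1-\gamma)\sum_t\gamma^t(t+1)=H$.

For a blind policy, take the expectation in Eq. 4 under the mean-logit model. There $W_s$ is independent of the seeds, so $\mathbb E\,\Delta(W_s)^2\le\|\mathbf u\|_2^2$. The expected rewards now differ by at most $\frac14\sqrt{t+1}\,\|\mathbf u\|_2$, and Jensen's inequality gives the second claim. □

#### 4.3.3 Analysis of MATCH-DP

**Theorem 5.** *MATCH-DP runs in time $\mathrm{poly}(I)\exp(O(\ell^{D+1}))$, and its policy satisfies*
$$V(\widehat\pi)\ge V^*-\varepsilon-H\|\mathbf u\|_2\sqrt{\ln m},$$
$$V(\widehat\pi)\ge V^{\mathrm b}-\varepsilon-\tfrac12\sqrt H\|\mathbf u\|_2,$$
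*and $\overline V(\widehat\pi)\ge\overline V^*-\varepsilon$. The number $\widehat V$ estimates $V^*$, $V^{\mathrm b}$ and $\overline V^*$ within the same respective errors.*

*Proof.* Matching solves linear programs with at most $n$ variables and $\mathrm{poly}(\ell)$ equations. Each $\mu_i$ takes at most $(1+1/\tau)^d=\exp(O(\ell))$ values. By Theorem 3, the dynamic program has $\exp(O(\ell^{D+1}))$ states per core value and time step. This gives the running time.

Over $T$ steps, each $\mu_i$ stays within $2d\tau T$ of the exact distribution in $\ell_1$ distance. By the norm identity in Theorem 3, rounding changes the logit by at most $\eta/4$. The logit used by the dynamic program is thus within $5\eta/4$ of $v(x_0,a)+F(w)$. Since $\sigma$ is $1/4$-Lipschitz, its response probability is within $5\eta/16+\eta/2\le\eta$ of that in the mean-logit model.

For any blind policy, the two processes can therefore be coupled to agree for $T$ steps, except with probability $T\eta=\varepsilon/8$. Later steps carry weight $\gamma^T\le\varepsilon/8$. Hence $|\widehat V-\overline V^*|\le\varepsilon/4$ and $\overline V(\widehat\pi)\ge\overline V^*-\varepsilon/2$. Finally, apply Proposition 4 to $\widehat\pi$ and to each competing policy. □

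## 5 Lower Bounds

Let GAP be the problem of distinguishing $V^*\ge3/4$ from $V^*\le1/4$. Let BLIND-GAP be the same problem for $V^{\mathrm b}$. The exponential time hypothesis (ETH) [14] implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

All instances below have two actions and reward $r_t=\varphi$, the cumulative click objective of [18]. The weight $v$ depends only on the core, so the regression has no crosses.

### 5.1 Using Features as a Tape

A *tape program of size $N$* has at most $N$ one-bit cells, initially zero, and an acyclic control graph with at most $N$ vertices. Each vertex is of one of four kinds:

- A *choice* lets the player select one of two successors.
- A *toss* selects one of two successors by a fair coin.
- An *access* reads a specified cell. The bit read determines the bit written back and the successor.
- A *halt* accepts or rejects.

The program's *value* is the maximum acceptance probability. By padding, we may assume that $N$ exceeds any given constant. We use two sources of hard programs.

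**PSPACE.** It is PSPACE-hard to distinguish value at least $0.9$ from value at most $0.1$. Indeed, every PSPACE language has a polynomial-time public-coin interactive proof with these bounds [19]. Run its verifier on a binary tape, taking the machine state, head position and time as the control vertex and the prover's bits as choices.

**3-SAT.** A formula on $\nu$ variables gives a program with $\nu$ cells and size at most $\nu^5$, for large $\nu$. The player chooses and writes an assignment, and the program checks each clause. The value is $1$ if the formula is satisfiable and $0$ otherwise.

To simulate a program, we represent cell $j$ by a block $C_j$ of $M$ features. Each feature holds a bit and a *status*. Initially the bit is zero and the status is *idle*, and idle features have weight zero.

The core stores the control vertex and some counters. Choices use the action. Tosses use the response, which is fair when all features are idle. We set $v=0$, except at absorbing accept and reject states, where $v=10$ and $v=-10$. Outside accesses, the core emits an event that leaves idle features unchanged.

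The difficulty is that no event names an individual cell. An access to cell $j$ runs a *routine* that selects a set $Z$ of features, returns a bit, overwrites the bits of $Z$ as the program prescribes, and leaves all features idle. Alternatively, the routine may *abort*, which leaves all features idle and rejects.

Call an execution *accurate* if it does not abort, $|Z\triangle C_j|\le M/N^3$, and it returns $b$ whenever at most $M/N^2$ features of $C_j$ held a bit other than $b$.

**Lemma 6.** *Suppose the routine always takes at most $H/N^2$ steps. Suppose also that, from any state with all features idle:*

*(i) under every policy, it aborts or is accurate with probability at least $1-N^{-2}$;*

*(ii) under some policy, it is accurate with probability at least $1-N^{-2}$.*

*Then $V^*$ is within $0.1$ of the program's value. If the policy in (ii) is blind, so that it needs no access to the features, the same bound holds for $V^{\mathrm b}$.*

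*Proof.* Compare the features with an ideal tape that receives the same writes. An accurate access creates at most $M/N^3$ new disagreements, and there are at most $N$ accesses. While all accesses are accurate, there are thus at most $M/N^2$ disagreements, and every read is correct.

Use backward induction on the control graph. By (i), no policy gains more than $N^{-2}$ per access over the program's value, since aborting rejects. By (ii), some policy loses at most $N^{-2}$ per access. That policy makes optimal choices for the ideal tape, which it can reconstruct from core values and responses. So the optimal acceptance probability is within $1/N$ of the program's value.

The simulation halts within $H/N$ steps, whose total discounted weight is at most $1/N$. Afterwards the expected reward is within $\sigma(-10)$ of the acceptance indicator. The total error is at most $2/N+\sigma(-10)<0.1$. □

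### 5.2 Hardness above the Thresholds

**Theorem 7.** *Let $d=12$ and $m=7$. Write $\kappa=H\|\mathbf u\|_2$ for GAP and $\kappa=\sqrt H\|\mathbf u\|_2$ for BLIND-GAP.*

*(a) For every $\delta>0$, each problem is PSPACE-hard on instances with $\kappa\le H^\delta$.*

*(b) Under ETH, for every $c\ge1$, neither problem can be solved in time $\exp(O(\log^cI))$ on instances with $\kappa\le(\log H)^{130c}$.*

*Proof.* The routine assembles a set of features from random proposals. The core then uses the responses to check that the cell indices in this set have the right mean and almost no variance.

**Construction.** Use $N$ cells, so $n=NM$. Let $K$ be a perfect square with $N^{24}\le K\le2^{N/4}$, and put
$$H=N^5K,\qquad\theta=N^7/\sqrt K,\qquad\xi=N^{-6}.$$
The statuses are idle, candidate, $0$, $1$, $2$ and $3$. A feature of $C_j$ with bit $b$ has weight $(\theta/M)(j/N)^h$ in status $h\in\{0,1,2\}$, weight $(\theta/M)b$ in status $3$, and weight zero otherwise. Thus $\|\mathbf u\|_2=\theta\sqrt{N/M}$. The seven events act as follows.

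| Event | Effect |
|---|---|
| wait | none |
| propose | each idle feature becomes a candidate with probability $1/n$ |
| keep | candidates enter status $0$ |
| drop | candidates and features in status $3$ become idle |
| next | status $h\le2$ becomes $h+1$ |
| write$_0$, write$_1$ | features in status $3$ take the given bit and become idle |

**The test.** Suppose a set $Z$ is in status $0$, all other features are idle, and the target cell is $j$. The core moves $Z$ through statuses $0,\dots,3$, waiting $K$ steps in each and counting responses. If feature $i$ lies in cell $j_i$ and holds bit $b_i$, the logit in phase $h$ is $\theta S_h$, where
$$S_h=\frac1M\sum_{i\in Z}(j_i/N)^h\quad(h\le2),\qquad S_3=\frac1M\sum_{i\in Z}b_i.$$
From the observed response frequency $\widehat p_h$, the core forms $\widehat S_h=(4/\theta)(\widehat p_h-1/2)$.

The test *passes* if $|\widehat S_h-(j/N)^h|\le\xi$ for $h=0,1,2$. In that case the routine returns $1$ if $\widehat S_3\ge1/2$ and $0$ otherwise, and emits the prescribed write. If the test fails, the core emits drop.

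We have $0\le S_h\le N$ and $|\sigma(z)-1/2-z/4|\le|z|^3/48$. The bias of $\widehat S_h$ is therefore at most $\theta^2N^3/12\le\xi/2$. Given $Z$ and the bits, the responses are independent and unaffected by actions. By Hoeffding's inequality, all four estimates are within $\xi$ of their targets, except with probability
$$8\exp(-K\xi^2\theta^2/32)=8\exp(-N^2/32).\tag{5}$$

Assume the estimates are this close. If $Z=C_j$, the test passes. Conversely, if it passes, then $|S_h-(j/N)^h|\le2\xi$ for $h\le2$, so
$$\frac1{MN^2}\sum_{i\in Z}(j_i-j)^2=S_2-2\frac jNS_1+\frac{j^2}{N^2}S_0\le8\xi.$$
Hence $|Z\setminus C_j|\le8\xi N^2M$. Also $|Z|\ge(1-2\xi)M$. Together these give
$$|Z\triangle C_j|\le18\xi N^2M\le M/N^3.$$
If at most $M/N^2$ bits of $C_j$ differ from $b$, then $|\widehat S_3-b|\le N^{-2}+N^{-3}+\xi<1/2$. A passed test therefore yields an accurate access.

**Observed features.** Take $M=K$. The routine runs $Nn$ rounds. In each round the core emits propose, and then emits keep or drop according to the planner's next action. After the last round it runs the test, aborting on failure. Condition (i) of Lemma 6 follows from Eq. 5.

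For (ii), let the planner keep the candidates exactly when all of them lie in $C_j$. In each round, a given idle feature is the only candidate with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{3n}$. So $Z=C_j$ except with probability $M\exp(-N/3)$, which is exponentially small in $N$ because $M\le2^{N/4}$. In this case
$$\kappa=H\theta\sqrt{N/K}=N^{12.5}.$$

**Hidden features.** Take $M=1$. An *attempt* consists of propose, keep and the test. The routine repeats attempts until one passes, and aborts after $N^2$ failures. Each attempt has $Z=C_j$ with probability at least $1/(3N)$. The routine is therefore accurate except with probability $\exp(-N/3)+8N^2\exp(-N^2/32)$. It ignores the actions, so (i) holds, and (ii) holds for a blind policy. In this case
$$\kappa=\sqrt H\,\theta\sqrt N=N^{10}.$$

**Parameters.** Both routines take at most $5N^2K\le H/N^2$ steps. The core needs a constant number of counters, each bounded by $H$, so the instance can be built in time $\mathrm{poly}(K)$. Lemma 6 applies, and $\kappa\le N^{13}$ in both cases.

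For (a), use the PSPACE-hard programs with $K=N^{2p}$, for a fixed integer $p\ge\max(12,7/\delta)$. The reduction is polynomial, and $N^{13}\le H^\delta$.

For (b), use the 3-SAT programs with $N=\nu^5$ and $K=4^{\lceil\nu^{1/(2c)}\rceil}$. For large $\nu$ this $K$ is in the allowed range, and $\kappa\le\nu^{65}\le(\log H)^{130c}$. Since $\log I=O(\nu^{1/(2c)})$, the supposed algorithm would solve 3-SAT in time $\exp(O(\sqrt\nu))$. □

For example, consider instances with $d=12$, $m=7$ and $\|\mathbf u\|_2\le H^{-3/4}$. Approximating $V^*$ within $1/5$ is PSPACE-hard on this class. On the same class, Theorem 5 approximates $V^{\mathrm b}$ within $\varepsilon+H^{-1/4}$ in quasi-polynomial time.

### 5.3 Hardness below the Thresholds

When fluctuations are negligible, features can still be addressed by the time scales on which they react. There are nearly $\log H$ well-separated scales, and each event can supply its own.

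**Theorem 8.** *Let $d=6$, and consider instances with $H\|\mathbf u\|_2\le1/(10m)$. The following hold for both GAP and BLIND-GAP.*

*(a) Under ETH, for every fixed $m\ge7$, the problem cannot be solved in time $\exp(O(\log^{m-6}I))$.*

*(b) With $m=O(\log I)$ events, the problem is PSPACE-hard.*

*Proof.* Give the cells distinct addresses in $[q]^c$, where $c\le N$. Put $L=N^7$, $H=L^{2q+2}$ and $M=H^6$. The statuses are idle, armed and fired. An armed feature with bit $b$ has weight $N(2b-1)/M$, and all other weights are zero. There are $m=c+5$ events.

| Event | Effect |
|---|---|
| arm | idle features become armed |
| tick$_h$, for $h\in[c]$ | an armed feature whose $h$-th address digit is $y$ fires with probability $L^{-2y}$ |
| keep | armed features become idle, and fired features become armed |
| drop | fired features become idle |
| write$_0$, write$_1$ | armed features take the given bit and become idle |

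To access the cell $j$ with address $(j_1,\dots,j_c)$, the core first emits arm. Then, for each $h\in[c]$, it runs two stages:

1. Emit tick$_h$ exactly $L^{2j_h+1}$ times, then emit keep.
2. Emit tick$_h$ exactly $L^{2j_h-1}$ times, then emit drop.

Let $Z$ be the set of features armed at the end. The routine returns the next response as its bit and emits the prescribed write.

Consider an armed feature whose $h$-th digit is $y$. If $y>j_h$, it survives the first stage with probability at most $1/L$. If $y<j_h$, it survives the second with probability at most $\exp(-L)\le1/L$. If $y=j_h$, it survives both with probability at least $1-2/L$. Consequently,
$$\mathbb E|Z\triangle C_j|\le(2c+N)M/L\le3M/N^6.$$
By Markov's inequality, $|Z\triangle C_j|\le M/N^3$ except with probability $3/N^3$.

Suppose this holds and at most $M/N^2$ bits of $C_j$ differ from $b$. The final logit is then within $N(N^{-3}+2N^{-2})\le N/2$ of $N(2b-1)$, so the response equals $b$ except with probability $\exp(-N/2)$. The routine ignores the actions and takes at most $4cL^{2q+1}\le H/N^2$ steps. Lemma 6 therefore applies to both $V^*$ and $V^{\mathrm b}$.

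Moreover, $H\|\mathbf u\|_2\le N^{3/2}/H^2\le1/(10m)$, and the instance can be built in time $H^{O(1)}=\exp(O(q\log N))$.

For (a), use the 3-SAT programs with $c=m-5$ and $q=\lceil\nu^{1/c}\rceil$. Then
$$\log^{m-6}I=O\big(\nu^{(c-1)/c}\log^{c-1}\nu\big)=o(\nu),$$
so the supposed algorithm would contradict ETH. For (b), use the PSPACE-hard programs with $q=2$ and $c=\lceil\log N\rceil$. □

On the class in part (a), Theorem 5 solves both problems in time $\exp(O(\log^{288m+1}I))$. Under ETH, the best possible exponent of $\log I$ is thus $\Theta(m)$.

## 6 Enhancements and Extensions

### 6.1 Deterministic and Heavy Features

A feature whose transition matrices have only zero-one entries contributes nothing to $\Delta(w)$ in Proposition 4. Such features, including all static ones, may be omitted from $\|\mathbf u\|_2$ in Theorem 5.

Any $s$ features can also be moved into the core, multiplying its size by $d^s$. The running time remains quasi-polynomial when $s$ is polylogarithmic, and only the remaining weights need to be small.

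### 6.2 Decayed Counts

User history is often summarized by real-valued counts that decay at different rates. Let $y_i\in[0,1]$ start at zero and follow
$$y_i\leftarrow\alpha_{i,e}\,y_i+\beta_{i,e}$$
on event $e$, where each of these maps sends $[0,1]$ into itself. Let the logit be $v(x_0,a)+\sum_iu_iy_i$.

**Corollary 9.** *For fixed $m$ and arbitrary weights, an $\varepsilon$-optimal policy for this model can be computed in time $\mathrm{poly}(I)\exp(O(\ell^{16m+1}))$. It tracks $O(\ell^{16m})$ of the counts.*

*Proof.* Consider a binary feature that moves from $0$ to $1$ with probability $\beta_{i,e}$ and stays at $1$ with probability $\alpha_{i,e}+\beta_{i,e}$. Along any event sequence, its probability of being $1$ is $y_i$. The model is therefore exactly a mean-logit model with $d=2$, and the guarantee on $\overline V(\widehat\pi)$ in Theorem 5 applies. □

### 6.3 Crossed Features

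A cross of at most $p$ features is itself an event-driven chain with at most $d^p$ values. Theorem 3 concerns only sums of expectations, so it applies even when crosses overlap.

Proposition 4 also holds if $\|u_i\|_\infty$ is replaced by the sum of the sup norms of all terms involving $X_i$. Changing the seeds of feature $i$ moves $\Delta(w)$ by at most twice this sum, so the bounded-differences inequalities give the same tail and variance bounds. Theorem 5 therefore extends to crosses of fixed arity.

## 7 Concluding Remarks

With bounded domains and a bounded number of events, the mean logit of an arbitrarily large regression can be tracked with polylogarithmically many features. Whether this suffices for planning depends on the fluctuations around the mean. They become usable as memory at $\|\mathbf u\|_2\approx1-\gamma$ when the planner sees the features, and at $\|\mathbf u\|_2\approx\sqrt{1-\gamma}$ when it does not.

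These results are asymptotic, and the exponent $D$ is large. They concern many weak features, whereas the experiments of [18] use a few variables with large domains, so we claim no speedup on those instances.

Three questions remain open. The first is the true dependence of $D$ on $d$. The second is whether the PSPACE-hardness in Theorem 7 persists for binary features. The third is whether planning is possible in time $\exp(\mathrm{poly}(\kappa,1/\varepsilon,\log I))$ for all weights, which would close the polylogarithmic window between Theorems 5 and 7.
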